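# Martingale-Residual Policy Gradients with an Arbitrary Critic: Sharp Dimension-Free Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qi, Xia, Deng, and Guan showed that the rescaled policy derivative of a one-step martingale residual equals the continuous-time policy gradient (PG) up to $O(h)$, provided that the Critic is exact and smooth. We remove both requirements for uniformly elliptic Lipschitz models with controlled drift and volatility. First, for every square-integrable Critic and every $p\in(1,2]$, the error caused by the Critic is bounded by its on-policy $L^p$ martingale residual times the size of the policy perturbation. The constant depends neither on the state dimension nor on the time step $h$. Second, for bounded test functions, which correspond to $p=1$, the bound holds with one logarithmic factor, and this factor is necessary. The anchored adversarial objective therefore controls the PG error with the optimal factor $\log(1/h)$. Third, the remaining error does not involve the Critic and vanishes with $h$, without any assumption on the derivatives of the value function. It is $O(h)$ for smooth data. The main tool is a dimension-free Calderón–Zygmund inequality for the Euler chain under its own law.

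**Keywords:** continuous-time reinforcement learning; martingale residual; policy gradient; Actor–Critic; Calderón–Zygmund inequality

**MSC:** 93E35; 60H35; 42B20

## 1. Introduction

Actor–Critic methods estimate a policy gradient from a learned value function. When the policy acts on the volatility, the continuous-time PG involves the Hessian of that function. A Critic with accurate values can therefore give a poor update, and one needs to know whether its training objective prevents this.

Qi et al. [1] build both the Critic and the Actor from a one-step martingale residual. Their main result [1, Theorem 6] identifies the rescaled policy derivative of this residual with the PG, up to $O(h)$. It assumes an exact Critic, exactly simulated pilot states, and Euler bounds on the gradient and Hessian of the unknown value function. For a learned Critic, [1, Proposition 1] adds the errors in its first two spatial derivatives. These errors are not observable, and they can be arbitrarily large while the training objective is small.

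Related work leaves the same gap. PG representations were derived by Jia and Zhou [2] and by Gobet and Munos [3]. Jia, Ouyang, and Zhang [4] prove a first-order bias for a discretely sampled estimator and leave open the Actor–Critic analysis with an approximate value function. Hernandez et al. [5] prove convergence of parametrized updates, taking as an input the error in an advantage built from two derivatives of the Critic. Mou [6] uses ellipticity to obtain first-order Sobolev estimates when the diffusion matrix is uncontrolled.

On the analytic side, dimension-free $L^2$ Hessian estimates are well known for Gaussian invariant measures; see, for example, [7]. The closest work is that of Long and Zhao [8] on weighted $L^2$ Hessian estimates for parabolic equations under general diffusion marginals. We claim no priority for continuous-time $L^2$ inequalities of this type, and our proofs do not use them. The Actor requires an estimate for the Euler chain that is uniform in the step, applies to functions without derivatives, and reaches the exponent $p=1$ associated with bounded tests.

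This paper makes three contributions.

- *A residual PG theorem for every Critic.* Theorem 2 replaces exactness and smoothness of the Critic by its weak-martingale loss. The constant is independent of the dimension, the step, and the Critic. Theorem 3 gives the corresponding result for the exact pilot used in [1].
- *A sharp guarantee for bounded adversarial tests.* We bound the PG error by the bounded-test loss with one logarithmic factor, and then by the anchored objective of [1]. Proposition 1 shows that both bounds are optimal.
- *Consistency from assumptions on the data.* The residual gradient converges to the PG for Lipschitz models, which may have kinked policies and payoffs. If the policy sensitivities are bounded and Lipschitz, the rate is explicit and polynomial in the dimension.

Unlike [1, Theorem 6], we assume uniform ellipticity and global Lipschitz continuity. Proposition 1 shows that the constants must blow up as ellipticity is lost.

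The $L^2$ proof combines a self-improving bound on the best constant with two classical devices, almost orthogonality and hole filling [9]. For $p<2$ we use a discrete form of partial balayage [10]. The idea of deriving dimension-free weak-type bounds from such an obstacle problem is borrowed from work on Riesz transforms [11]. Here an additional argument is needed because the Euler step is nonlocal.

Section 2 fixes the model and the losses. Section 3 states the results, Section 4 examines their sharpness, and Section 5 concludes. The proofs are in Appendix A.

## 2. Relaxed Dynamics and Martingale Residuals

### 2.1. Randomized Policies and Standing Assumptions

Let $c^\psi=(b^\psi,a^\psi,q^\psi)$ be the drift, covariance, and entropy-regularized reward averaged under a randomized policy $\pi^\psi$. The relaxed state in $\mathbb R^d$ and the objective are

$$
\mathrm dX^\psi_t=b^\psi(t,X^\psi_t)\,\mathrm dt+S^\psi(t,X^\psi_t)\,\mathrm dW_t,\qquad X_0^\psi=x_0,\qquad S^\psi=(a^\psi)^{1/2},
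$$

$$
J(\psi)=\mathbb E\Big[\int_0^Tq^\psi(t,X_t^\psi)\,\mathrm dt+g(X_T^\psi)\Big].
$$

A discount can be absorbed into the rewards. We take $\psi$ scalar; for a vector parameter, the results apply along each direction. The current parameter is $\phi$, and the superscript $\phi$ is omitted. The symbol $|\cdot|$ denotes the Euclidean norm of vectors and the Frobenius norm of matrices and tensors.

**Assumption 1.** *There are $\lambda,K>0$ such that $g$ is $K$-Lipschitz and, for $\psi$ near $\phi$, $\lambda I\preceq a^\psi\preceq\lambda^{-1}I$ and*

$$
|c^\psi(t,x)-c^\psi(s,y)|\le K\big(|x-y|+(1+|x|)|t-s|^{1/2}\big).\tag{1}
$$

**Assumption 2.** *For some $K'$ and all $\psi$ near $\phi$, $|c^\psi-c^\phi|\le K'(1+|x|)|\psi-\phi|$. Moreover, $\partial_\psi c^\psi(t,x)$ exists and is jointly continuous near $\{\phi\}\times O$. Here $O\subset[0,T]\times\mathbb R^d$ is relatively open, contains $(0,x_0)$, and has time sections with Lebesgue-null complements.*

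The exceptional set allows for the kinks of ReLU networks. We write $\dot c=(\dot b,\dot a,\dot q)=\partial_\psi c^\psi|_{\psi=\phi}$.

**Throughout, $C$ depends only on $(\lambda,K,T)$, and $C_p$ depends only on these and $p$.**

### 2.2. The Residual Gradient and the Weak-Martingale Losses

Let $h=T/n$ and $t_k=kh$. With independent $\varepsilon_k\sim\gamma=N(0,I_d)$, define the Euler pilot by

$$
F_k^\psi(x,\varepsilon)=x+hb^\psi(t_k,x)+\sqrt h\,S^\psi(t_k,x)\varepsilon,\qquad \hat X_{k+1}=F_k(\hat X_k,\varepsilon_k),\qquad\hat X_0=x_0 .
$$

Put $Q_kf(x)=\mathbb Ef(F_k(x,\varepsilon))$ and $Q_{j,k}=Q_j\cdots Q_{k-1}$, with $Q_{k,k}=I$. For nonsmooth $f$, the expression $Q_k\nabla^jf$ is defined by moving the derivatives onto the Gaussian density. The occupation measure $\nu_h$ and its norms are given by

$$
\int f\,\mathrm d\nu_h=\sum_{k<n}h\,\mathbb Ef_k(\hat X_k),\qquad\|f\|_p=\|f\|_{L^p(\nu_h)}.
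$$

Similarly, $\int f\,\mathrm d\nu=\mathbb E\int_0^Tf(t,X_t)\,\mathrm dt$.

A *Critic* is any sequence $w=(w_0,\dots,w_n)$ of Borel functions with $w_k(\hat X_k)\in L^2$ and $w_n=g$. As in [1], the terminal condition can be built into the network. The martingale residual and its conditional rate are

$$
\mathcal R_k^\psi(x,\varepsilon)=w_{k+1}(F_k^\psi(x,\varepsilon))-w_k(x)+hq^\psi(t_k,x),\qquad r_k^\psi[w](x)=h^{-1}\mathbb E\mathcal R_k^\psi(x,\varepsilon).
$$

The Actor differentiates the residual with the Critic and the pilot held fixed. Differentiating the Gaussian density gives

$$
\mathfrak g_h[w]:=\int\partial_\psi r^\psi[w]\big|_{\psi=\phi}\,\mathrm d\nu_h=\int\Big(\dot b\cdot Q_k\nabla w_{k+1}+\tfrac12\dot a:Q_k\nabla^2w_{k+1}+\dot q\Big)\mathrm d\nu_h .\tag{2}
$$

This is the rescaled residual derivative of [1], evaluated on the Euler pilot. For a Lipschitz Critic, it is the mean of the backpropagated update.

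For $1\le p\le2$ and $p'=p/(p-1)$, define

$$
\ell_p(w)=\sup_{\|\rho\|_{p'}\le1}\sum_{k<n}\mathbb E\big[\rho_k(\hat X_k)\mathcal R_k(\hat X_k,\varepsilon_k)\big]=\|r[w]\|_p,\qquad B_{p'}=\big\||\dot b|+|\dot a|\big\|_{p'} .\tag{3}
$$

Up to normalization, $\ell_1^2$ is the adversarial objective of [1] for the full class of bounded tests. The loss $\ell_2^2$ has an unbiased estimator, obtained by multiplying the residuals of two independent successors of the same state. The factor $B_{p'}$ measures the policy perturbation and is bounded in $h$ whenever $p>1$.

Finally, set

$$
\omega(x,y)=x\log(2+y/x),\qquad\omega(0,y)=0.
$$

This function is nondecreasing in each argument.

## 3. Accuracy of the Martingale-Residual Policy Gradient

### 3.1. On-Policy Derivative Estimates

For $r\in L^2(\nu_h)$, let $e=\mathcal Gr$ solve

$$
e_n=0,\qquad e_k=hr_k+Q_ke_{k+1},
$$

and put $(\mathcal Hr)_k=(Q_k\nabla e_{k+1},Q_k\nabla^2e_{k+1})$. The value function $v^h$ of the Euler model is the Critic with $r[v^h]=0$. Every Critic satisfies $v^h-w=\mathcal Gr[w]$, so $\mathcal H$ maps its residual to the derivative errors that enter (2).

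**Theorem 1** (Dimension-free derivative estimates)**.** *Under Assumption 1, for all $d,n\ge1$ and $r\in L^2(\nu_h)$,*

$$
\|\mathcal Hr\|_p\le C_p\|r\|_p\quad(1<p\le2),\qquad\qquad\|\mathcal Hr\|_1\le C\,\omega(\|r\|_1,\|r\|_2).\tag{4}
$$

The proof is given in Appendices A.1–A.3.

### 3.2. The Policy Gradient for an Arbitrary Critic

The next theorem is the main result.

**Theorem 2** (Residual PG for every Critic)**.** *Under Assumptions 1 and 2, $J'(\phi)$ exists. Set $E_h=|\mathfrak g_h[v^h]-J'(\phi)|$. For every step $h$, every Critic $w$, and every $p\in(1,2]$,*

$$
|\mathfrak g_h[w]-J'(\phi)|\le C_pB_{p'}\,\ell_p(w)+E_h .\tag{5}
$$

*If $B_\infty<\infty$, then also*

$$
|\mathfrak g_h[w]-J'(\phi)|\le CB_\infty\,\ell_1(w)\log\Big(2+\frac{\ell_2(w)}{\ell_1(w)}\Big)+E_h .\tag{6}
$$

*The term $E_h$ has the following properties.*

*(i) $E_h\to0$ as $h\to0$.*

*(ii) Suppose that $|\dot c|\le M$ and that $\dot c$ satisfies (1) with constant $M$. With $d_*=d+|x_0|^2+|b(0,x_0)|^2$,*

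$$
E_h\le CM\sqrt{d_*h}\,\log\big(2+1/(d_*h)\big).
$$

*(iii) Suppose that $c^\psi(t,x)$ and $g$ are smooth, and that all their derivatives grow polynomially in $x$, uniformly in $(\psi,t)$. Then $E_h=O(h)$.*

The proof is given in Appendix A.4. Thus the residual gradient converges to the PG along any sequence of Critics with $\ell_p\to0$ for some $p>1$, even if the Critics are discontinuous. For smooth data, $\ell_p(w)=O(h)$ suffices for the first-order conclusion of [1, Theorem 6].

The Critic in [1] minimizes the sum of an adversarial term and a regression anchor. For the full bounded test class and Euler trajectory targets, the excess of that objective is a weighted sum of $\ell_1(w)^2$ and $\|w-v^h\|_2^2$; see [1, Equation (A25)]. This excess alone controls the Actor.

**Corollary 1** (Anchored adversarial objective)**.** *Let $\Psi(w)=\ell_1(w)^2+\|w-v^h\|_2^2$. Under the hypotheses of (6),*

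$$
|\mathfrak g_h[w]-J'(\phi)|\le CB_\infty\log(2+1/h)\sqrt{\Psi(w)}+E_h .\tag{7}
$$

Indeed, the recursion defining $\mathcal G$ gives $\ell_2(w)\le2\|w-v^h\|_2/h$. Hence (7) follows from (6) and the monotonicity of $\omega$.

### 3.3. The Exact Pilot

We now treat the original quantity of [1], in which the pilot is the diffusion itself. Let $\mathcal V$ consist of the functions in $C^{1,2}([0,T)\times\mathbb R^d)\cap C([0,T]\times\mathbb R^d)$ with polynomial growth. Write

$$
\mathcal L=\partial_t+b\cdot\nabla+\tfrac12a:\nabla^2,\qquad\mathcal K[w]=\dot b\cdot\nabla w+\tfrac12\dot a:\nabla^2w+\dot q .
$$

With $Y=x+hb(t,x)+\sqrt hS(t,x)\varepsilon$, the rescaled residual derivative is

$$
\mathfrak g_h^\circ[w]=\int_{\{t<T-h\}}\Big(\dot b\cdot\mathbb E\nabla w(t+h,Y)+\tfrac12\dot a:\mathbb E\nabla^2w(t+h,Y)+\dot q\Big)\mathrm d\nu .
$$

**Theorem 3** (Exact pilot)**.** *Let Assumptions 1 and 2 hold. Suppose, as in [1], that the value function $v$ belongs to $\mathcal V$ and that the classical formula $J'(\phi)=\int\mathcal K[v]\,\mathrm d\nu$ holds. Let $w\in\mathcal V$ satisfy $w(T,\cdot)=g$ and $R:=\mathcal Lw+q\in L^2(\nu)$. Assume that, for $U=\nabla w$ and $U=\nabla^2w$,*

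$$
|\mathbb EU(t+h,Y)-U(t,x)|\le h\,\Xi(t,x),\qquad\int_{\{t\ge T-h\}}|\mathcal K[w]|\,\mathrm d\nu=O(h),\tag{8}
$$

*where $(|\dot b|+|\dot a|)\Xi\in L^1(\nu)$. Then, with all norms taken under $\nu$ and for $1<p\le2$,*

$$
|\mathfrak g_h^\circ[w]-J'(\phi)|\le C_pB_{p'}\|R\|_{L^p(\nu)}+O(h).
$$

*If $B_\infty<\infty$, the first term may be replaced by $CB_\infty\,\omega(\|R\|_{L^1(\nu)},\|R\|_{L^2(\nu)})$.*

The proof is given in Appendix A.5. The conditions (8) are the Euler and terminal bounds of [1], imposed here on the known Critic, and they determine the $O(h)$ term. Taking $w=v$ recovers [1, Theorem 6] for these models.

## 4. A One-Dimensional Illustration of Sharpness

Take $d=1$, $x_0=0$, $b^\psi=q^\psi=g=0$, $a^\psi=s+\psi$ with $s\in(0,1]$, and $\phi=0$. Then $v^h=0$, $J'(0)=E_h=0$, and $B_\infty=1$. Hence $|\mathfrak g_h[w]|$ is the entire PG error.

**Proposition 1.** *There is $c_0=c_0(T)>0$ with the following properties.*

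*(a) For every $n\ge2$, there are Critics with arbitrarily large ratio $\ell_2/\ell_1$ for which*

$$
|\mathfrak g_h[w]|\ge c_0s^{-1}\,\ell_1(w)\log\big(2+\ell_2(w)/\ell_1(w)\big).
$$

*Their losses $\ell_p(w)$ do not depend on $s$.*

*(b) For $s=1$, $n\ge2$, and $h\le1/4$, there is a Critic with $|\mathfrak g_h[w]|\ge c_0\log(1/h)\sqrt{\Psi(w)}>0$.*

The proof is given in Appendix A.6. Consequently, (5) fails at $p=1$, the logarithms in (6) and (7) have the correct order, and none of the constants is uniform as the noise vanishes. Rescaling these Critics shows that the first power of the loss is also optimal.

## 5. Conclusions

For uniformly elliptic Lipschitz models, the weak-martingale loss of a Critic controls its contribution to the PG error, uniformly in the dimension and the time step. The control is linear for every $p>1$ and loses exactly one logarithm for bounded tests. No regularity of the Critic is needed.

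The results concern population losses over full test classes. A fixed neural adversary gives only a lower bound on these losses, so its approximation and sampling errors need separate treatment. We do not claim that the rate in Theorem 2(ii) is optimal, and the constant in Theorem 2(iii) may depend on the dimension.

## Appendix A. Proofs of Theoretical Results

### Appendix A.1. One-Step and Multi-Step Estimates

We use the following facts about the Hermite decomposition of $L^2(\gamma)$ [13]. If $\Pi_j$ is the projection onto degree $j$, then

$$
\|\Pi_j\varphi\|^2_{L^2(\gamma)}=|\mathbb E\nabla^j\varphi|^2/j!,\qquad\|\Pi_{\ge j+1}\varphi\|_{L^2(\gamma)}\le\|\Pi_{\ge j}\nabla\varphi\|_{L^2(\gamma)}.
$$

Hypercontractivity gives $\|P\|_{L^s(\gamma)}\le(s-1)\|P\|_{L^2(\gamma)}$ for $s\ge2$ and polynomials $P$ of degree at most two.

Fix a step $k$ and drop its index. For a scalar- or tensor-valued $f$, define

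$$
\mathsf D_jf(x)=h^{-j/2}\big\|\Pi_{\ge j}f(F(x,\cdot))\big\|_{L^2(\gamma)} .
$$

The operator norms of $S$ and $S^{-1}$ are at most $\lambda^{-1/2}$. Hence, for $0\le j\le4$,

$$
\begin{gathered}
Q|f|^2=|Qf|^2+h(\mathsf D_1f)^2,\qquad\sqrt h\,\mathsf D_{j+1}f\le\mathsf D_jf,\qquad|Q\nabla^jf|\le C\mathsf D_jf,\\
\mathsf D_{j+1}f\le C\mathsf D_j\nabla f,\qquad\mathsf D_2f\le C|Q\nabla^2f|+\sqrt h\,\mathsf D_3f .
\end{gathered}\tag{A1}
$$

For two covariances $a,a'$ with square roots $S,S'$, pair the identity $S(S-S')+(S-S')S'=a-a'$ with $S-S'$. This gives $|S-S'|\le|a-a'|/(2\sqrt\lambda)$, so $S$ is $C$-Lipschitz in $x$.

Let $\mathcal S$ be the class of smooth functions whose derivatives of positive order are bounded. In Appendices A.1 and A.2 we may assume that $b(t_k,\cdot)$, $a(t_k,\cdot)$, $q(t_k,\cdot)$, and $g$ belong to $\mathcal S$, so that $Q_k$ preserves $\mathcal S$. Indeed, spatial mollification preserves the ellipticity and spatial Lipschitz constants. For fixed $h$, the mollified chains converge in $L^2$, and $v^h$ and $\mathcal Gr$ converge uniformly with bounded Lipschitz constants when $r_k\in C_c^\infty$. The final estimates (A8) and (A9) therefore pass to the limit. Such $r$ are dense in $L^2(\nu_h)$, and both sides of (A9) are continuous in $r$ for fixed $h$.

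**Lemma A1.** *For $f\in\mathcal S$ and $j=1,2,3$,*

$$
|\nabla Qf-Q\nabla f|\le Ch\big(|Q\nabla f|+|Q\nabla^2f|\big),\tag{A2}
$$

$$
|\nabla Q\nabla^{j-1}f-Q\nabla^jf|\le C\sqrt h\,\mathsf D_jf,\qquad|\nabla Q\nabla^{j-1}f|\le C\mathsf D_jf,\tag{A3}
$$

$$
|\nabla Qf|^2+\tfrac h2(\mathsf D_1\nabla f)^2\le(1+Ch)\,Q|\nabla f|^2 .\tag{A4}
$$

**Proof.** For scalar $f$ and a unit vector $y$, Gaussian integration by parts gives

$$
\partial_yQf-Q\partial_yf=h\,Q\nabla f\cdot\partial_yb+h\,\big((Q\nabla^2f)S\big):\partial_yS .
$$

Taking the supremum over $y$ proves (A2), and the tensor case follows by summing squares. Applying (A2) to $\nabla^{j-1}f$ and using (A1) gives (A3).

Put $\alpha=|Q\nabla f|$ and $\beta=\mathsf D_1\nabla f$. By (A1) and (A2), $|\nabla Qf|\le(1+Ch)\alpha+Ch\beta$. Young's inequality then yields

$$
|\nabla Qf|^2\le(1+Ch)\alpha^2+\tfrac h2\beta^2+Ch^2\beta^2 .
$$

Since $Q|\nabla f|^2=\alpha^2+h\beta^2$, this proves (A4). □

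From now on, $\|\cdot\|$ without a subscript is the $L^2(\mathbb P)$ norm, and $\mathbb E_j$ is conditional expectation given $\hat X_0,\dots,\hat X_j$. Each function is evaluated at the pilot state of its own time. Thus $f_k$, $Q_kf_{k+1}$, and $\mathsf D_jf_{k+1}$ are all evaluated at $\hat X_k$.

**Lemma A2.** *Let $f_k\in\mathcal S$, $f_i=Q_{i,k}f_k$, and $s_i=(\nabla f_i-Q_i\nabla f_{i+1})/h$. For $j<k$ and $\delta=t_k-t_j$,*

$$
\max_{i\le k}\|\nabla f_i\|^2+\sum_{i<k}h\big(\|\mathsf D_1\nabla f_{i+1}\|^2+\|s_i\|^2\big)\le C\|\nabla f_k\|^2,\tag{A5}
$$

$$
\|f_k-\mathbb E_jf_k\|^2=\sum_{j\le i<k}h\|\mathsf D_1f_{i+1}\|^2\le C\delta\|\nabla f_k\|^2,\tag{A6}
$$

$$
\|\nabla f_j\|\le C\delta^{-1/2}\|f_k\|,\qquad\|\mathbb E_j\nabla f_k\|\le C\delta^{-1/2}\|f_k\|+C\delta^{1/2}\|\nabla f_k\| .\tag{A7}
$$

**Proof.** Iterate (A4), and use $\|s_i\|\le C(\|\nabla f_{i+1}\|+\|\mathsf D_1\nabla f_{i+1}\|)$ from (A2). This gives (A5). The equality in (A6) is orthogonality of martingale increments. The inequality follows from $\|\mathsf D_1f_{i+1}\|\le C\|\nabla f_{i+1}\|$ and (A5).

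For $j\le i<k$, (A5) and (A3) give $\|\nabla f_j\|\le C\|\nabla f_i\|\le C\|\mathsf D_1f_{i+1}\|$. Squaring, summing over $i$, and using the equality in (A6) proves the first bound in (A7). The second follows from the first, (A5), and

$$
\nabla f_j-Q_{j,k}\nabla f_k=\sum_{j\le i<k}hQ_{j,i}s_i .\qquad\square
$$

Since $v^h_k=Q_{k,n}g+\sum_{k\le m<n}hQ_{k,m}q(t_m,\cdot)$, the bounds (A1), (A5), and (A6) and the triangle inequality imply

$$
\|\mathsf D_1v^h_{\cdot+1}\|_2+\|\mathsf D_2v^h_{\cdot+1}\|_2\le C.\tag{A8}
$$

### Appendix A.2. Proof of Theorem 1 for $p=2$

By (A1), it suffices to prove that $e=\mathcal Gr$ satisfies

$$
\|\mathsf D_1e_{\cdot+1}\|_2+\|\mathsf D_2e_{\cdot+1}\|_2\le C\|r\|_2 .\tag{A9}
$$

The square of the first term equals $\operatorname{Var}(\sum_khr_k)$, which is at most $T\|r\|_2^2$.

For the second term, let $N$ be the least constant such that $\|\mathsf D_2e_{\cdot+1}\|_2^2\le N\|r\|_2^2$ for all $r$. By (A1), $N\le T/h<\infty$. The same constant works for vector-valued $r$. We show that

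$$
N\le C(1+N)^{1/4},
$$

which implies $N\le C$. By density, we may take $r_m\in C_c^\infty$.

For $k<m<n$, put

$$
u_k^m=Q_{k,m}r_m,\qquad\tau=t_m-t_k,\qquad\xi_{k,m}=Q_k\nabla^2u^m_{k+1},\qquad\alpha_j=\|\mathsf D_ju^m_{k+1}\|,
$$

where $u_m^m=r_m$, and

$$
A_{k,m}=\alpha_1+\sqrt\tau\,\alpha_2,\qquad Z_{k,m}=\tau(\alpha_2+\alpha_3).
$$

Since $e_{k+1}=\sum_{m>k}hu^m_{k+1}$, the last inequality in (A1) gives

$$
\|\mathsf D_2e_{k+1}\|^2\le C\operatorname{Var}\Big(\sum_{m>k}h\xi_{k,m}\Big)+C\Big(\sum_{m>k}h^{3/2}\alpha_3\Big)^2+C\Big|\sum_{m>k}h\,\mathbb E\xi_{k,m}\Big|^2 .\tag{A10}
$$

Here variances and covariances of tensors use the Frobenius inner product.

**Step 1: Energy estimates.** We claim that, for each $m$,

$$
\sum_{k<m}hA_{k,m}^2\le C\|r_m\|^2,\qquad\sum_{k<m}hZ_{k,m}^2\le C(1+N)\|r_m\|^2 .\tag{A11}
$$

Drop the superscript $m$, and define $s_k$ from $u$ as in Lemma A2. By (A6), $\sum_kh\alpha_1^2\le\|r_m\|^2$, and by (A3), $\|\nabla u_k\|\le C\alpha_1$. Apply (A5) to $u_l$, multiply by $h$, and sum over $l<m$. Since $\alpha_2\le C\|\mathsf D_1\nabla u_{k+1}\|$, this yields

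$$
\sum_{k<m}h(\tau-h)\alpha_2^2\le C\sum_{l<m}h\|\nabla u_l\|^2\le C\|r_m\|^2 .
$$

Together with $h\alpha_2^2\le\alpha_1^2$, this proves the first bound.

Now let $\tilde e_k=\tau\nabla u_k$ for $k<m$, and $\tilde e_k=0$ otherwise. Then $\tilde e=\mathcal G\tilde r$, where $\tilde r_k=\nabla u_k+(\tau-h)s_k$ for $k<m$ and $\tilde r_k=0$ otherwise. By (A2), $\|s_k\|\le C(\alpha_1+\alpha_2)$, so $\|\tilde r\|_2\le C\|r_m\|$. The definition of $N$ gives

$$
\sum_{k<m}h(\tau-h)^2\|\mathsf D_2\nabla u_{k+1}\|^2\le CN\|r_m\|^2 .
$$

Since $\alpha_3\le C\|\mathsf D_2\nabla u_{k+1}\|$ and $h\alpha_3\le\alpha_1$, the second bound follows.

**Step 2: Conditional expectations.** Fix $k$ and write $\xi=\xi_{k,m}$. For $\delta>0$, set $j=\max(0,k-\lfloor\delta/h\rfloor)$. By (A3), $\|\nabla\xi\|\le C\alpha_3$, so (A6) gives

$$
\|\xi-\mathbb E_j\xi\|\le C\delta^{1/2}\alpha_3 .\tag{A12}
$$

We also have

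$$
\|\mathbb E_j\xi\|\le C\big(\delta^{-1/2}\alpha_1+\delta^{1/2}\alpha_2\big)\qquad\text{for }\delta\le t_{k+1}.\tag{A13}
$$

If $j=k$, then $\delta\le h$, and (A13) follows from $\|\xi\|\le Ch^{-1/2}\alpha_1$. Otherwise, $\delta/2\le t_k-t_j\le\delta$. In that case, apply (A7) to $f_k=Q_k\nabla u_{k+1}$, for which (A1) and (A3) give

$$
\|f_k\|\le C\alpha_1,\qquad\|\nabla f_k\|\le C\alpha_2,\qquad\|\nabla f_k-\xi\|\le C\alpha_1 .
$$

For $\delta>t_{k+1}$ we have $j=0$, and hence $\mathbb E_j\xi=\mathbb E\xi$. The right side of (A13) therefore bounds $\|\mathbb E_j\xi-\mathbb E\xi\|$ for every $\delta>0$.

**Step 3: The first two terms of (A10).** Let primes refer to a second index $m'\ge m$. We have

$$
\operatorname{Cov}(\xi,\xi')=\mathbb E\big[(\mathbb E_j\xi-\mathbb E\xi):\xi'\big]+\mathbb E\big[\xi:(\xi'-\mathbb E_j\xi')\big].
$$

Step 2 bounds its absolute value by $C\delta^{-1/2}\alpha_1\alpha_2'+C\delta^{1/2}\alpha_2(\alpha_2'+\alpha_3')$. Minimizing over $\delta$ gives

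$$
|\operatorname{Cov}(\xi,\xi')|\le C\,\tau^{-1/4}(\tau')^{-3/4}A_{k,m}\,(A_{k,m'}Z_{k,m'})^{1/2}.
$$

The matrix $i^{-1/4}(i')^{-3/4}\mathbf 1_{i\le i'}$ is bounded on square-summable sequences. This follows from Schur's test with weights $i^{-1/2}$, because

$$
\sum_{i\le i'}i^{-3/4}\le4(i')^{1/4},\qquad\sum_{i'\ge i}(i')^{-5/4}\le5i^{-1/4}.
$$

Using this and the Cauchy–Schwarz inequality, we bound the variance in (A10) by

$$
C\Big(\sum_mhA_{k,m}^2\Big)^{3/4}\Big(\sum_mhZ_{k,m}^2\Big)^{1/4}.\tag{A14}
$$

The second term of (A10) is also bounded by (A14). Indeed,

$$
\sqrt h\,\alpha_3\le\alpha_2^{3/4}(\sqrt h\,\alpha_3)^{1/4}\le h^{1/8}\tau^{-5/8}A_{k,m}^{3/4}Z_{k,m}^{1/4},
$$

and $\sum_mh^{5/4}\tau^{-5/4}\le5$, so Hölder's inequality applies.

Multiply (A14) by $h$ and sum over $k$. By Hölder's inequality and (A11), the result is at most $C(1+N)^{1/4}\|r\|_2^2$.

**Step 4: The means for $m\le2k+1$.** Here $\tau\le t_{k+1}$. Taking $\delta=(\tau t_{k+1})^{1/2}$ in (A13) gives $|\mathbb E\xi_{k,m}|\le C(\tau t_{k+1})^{-1/4}A_{k,m}$. Since $\sum_{k<m\le2k+1}h(\tau t_{k+1})^{-1/2}\le2$, the Cauchy–Schwarz inequality and (A11) give

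$$
\sum_kh\Big|\sum_{k<m\le2k+1}h\,\mathbb E\xi_{k,m}\Big|^2\le C\|r\|_2^2 .
$$

**Step 5: The means for $m\ge2k+2$.** Fix $m\ge2$, and put

$$
l=\lfloor m/2\rfloor,\qquad P=\|r_m\|^2/t_m,\qquad y_k=\|\mathsf D_1\nabla u_{k+1}\|^2 .
$$

The condition $m\ge2k+2$ means $k<l$. By (A7), $\|\nabla u_l\|^2\le CP$, and then (A5) gives $\sum_{k<l}h(y_k+\|s_k\|^2)\le CP$. For $1\le k<l$,

$$
\sum_{i<k}\big(\nabla u_{i+1}-Q_i\nabla u_{i+1}\big)=Q_k\nabla u_{k+1}-\nabla u_0(x_0)+\sum_{i\le k}hs_i .
$$

The left side is a sum of martingale increments and has variance $\sum_{i<k}hy_i$. By (A6) and (A3), $\operatorname{Var}(Q_k\nabla u_{k+1})\le Ct_ky_k$. The last sum has second moment at most $Ct_kP$. Therefore

$$
\sum_{i<k}hy_i\le Ct_k(y_k+P).
$$

Thus $V_k=\sum_{i<k}h(y_i+P)$ satisfies $\theta V_k\le k(V_{k+1}-V_k)$ for some $\theta=\theta(\lambda,K,T)\in(0,1]$. Since $(1+1/k)^\theta\le1+\theta/k$, the ratio $V_k/k^\theta$ is nondecreasing for $1\le k\le l$. Hence $V_k\le C(k/m)^\theta P$ on this range. Summing over dyadic ranges of $k+1$ gives

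$$
\sum_{k<l}h\Big(\frac m{k+1}\Big)^{\theta/2}y_k\le CP .
$$

Finally, $|\mathbb E\xi_{k,m}|^2\le Cy_k$ and $\sum_{m\ge2k+2}m^{-1}((k+1)/m)^{\theta/2}\le2/\theta$. The Cauchy–Schwarz inequality now gives

$$
\sum_kh\Big|\sum_{m\ge2k+2}h\,\mathbb E\xi_{k,m}\Big|^2\le C\sum_mh\,t_m\sum_{k<\lfloor m/2\rfloor}h\Big(\frac m{k+1}\Big)^{\theta/2}|\mathbb E\xi_{k,m}|^2\le C\|r\|_2^2 .
$$

Inserting Steps 3–5 into (A10) proves $N\le C(1+N)^{1/4}$, and hence (A9). □

### Appendix A.3. Proof of Theorem 1 for $p<2$

**Lemma A3.** *If $f\ge0$ and $f(F(x,\cdot))\in L^2(\gamma)$, then at $x$,*

$$
|Q\nabla f|+|Q\nabla^2f|\le C\,\omega(Qf/h,\ \mathsf D_2f).
$$

**Proof.** Put $U=f(F(x,\cdot))/h$, $m=\mathbb EU$, and $D=\mathsf D_2f=\|\Pi_{\ge2}U\|_{L^2(\gamma)}$. We may assume $m>0$. Since $\Pi_1U$ is Gaussian,

$$
\|\Pi_1U\|_{L^2(\gamma)}=\sqrt{\pi/2}\,\|\Pi_1U\|_{L^1(\gamma)}\le\sqrt{\pi/2}\,(2m+D).
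$$

Hence $\|U\|_{L^2(\gamma)}\le C(m+D)$. Let $P$ be a polynomial of degree at most two with unit $L^2$ norm. For $s\ge2$, Hölder's inequality and hypercontractivity give

$$
|\mathbb E[UP]|\le s\,m\big(\|U\|_{L^2(\gamma)}/m\big)^{2/s}.
$$

The choice $s=3\log(2+D/m)$ bounds the $L^2$ norms of $\Pi_1U$ and $\Pi_2U$ by $C\omega(m,D)$. It remains to note that $|Q\nabla f|\le C\sqrt h\|\Pi_1U\|_{L^2(\gamma)}$ and $|Q\nabla^2f|\le C\|\Pi_2U\|_{L^2(\gamma)}$. □

**The decomposition.** For $r\ge0$ in $L^2(\nu_h)$ and $\kappa>0$, define $u_n^\kappa=0$ and

$$
u_k^\kappa=\big(h(r_k-\kappa)+Q_ku_{k+1}^\kappa\big)^+,\qquad\mu_k^\kappa=\min\big(\kappa,\ r_k+Q_ku^\kappa_{k+1}/h\big).
$$

Then $u^\kappa=\mathcal G(r-\mu^\kappa)$. Both $u^\kappa$ and $\Omega_\kappa=\{u^\kappa>0\}$ decrease as $\kappa$ increases. By construction,

$$
0\le\mu^\kappa\le\kappa,\qquad\mu^\kappa=\kappa\ \text{ on }\Omega_\kappa,\qquad Q_ku^\kappa_{k+1}/h\le\mu_k^\kappa\ \text{ off }\Omega_\kappa .\tag{A15}
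$$

Since $\int(r-\mu^\kappa)\,\mathrm d\nu_h=u_0^\kappa(x_0)\ge0$, we also have

$$
\|\mu^\kappa\|_1\le\|r\|_1,\qquad\|\mu^\kappa\|_2^2\le\kappa\|r\|_1,\qquad\nu_h(\Omega_\kappa)\le\|r\|_1/\kappa .\tag{A16}
$$

**The range $1<p<2$.** Take $r=\mathbf 1_E$ and $\kappa\le1$. By (A9), (A16), and Chebyshev's inequality, the set

$$
\Omega_\kappa\cup\{|\mathcal H\mu^\kappa|>\kappa\}\cup\{\mathsf D_2u^\kappa_{\cdot+1}>1\}
$$

has measure at most $C\nu_h(E)/\kappa$. Outside this set, the identity $\mathcal Gr=\mathcal G\mu^\kappa+u^\kappa$, Lemma A3, and (A15) give $|\mathcal Hr|\le C\omega(\kappa,1)$.

Let $s=(1+p)/2$. Since $\omega(\kappa,1)\le C_p\kappa^{1/s}$ for $\kappa\le1$,

$$
\nu_h\{|\mathcal H\mathbf 1_E|>C_p\kappa^{1/s}\}\le C\nu_h(E)/\kappa .
$$

For $\kappa>1$, this inequality follows from the $L^2$ bound. Hence the nonnegative sublinear operator $r\mapsto|\mathcal Hr|$ is of restricted weak types $(s,s)$ and $(2,2)$. By the Stein–Weiss interpolation theorem [14, Chapter 4, Section 5], such an operator is bounded in $L^p$ on simple functions for $s<p<2$. Its norm depends only on the exponents and the two restricted weak-type constants. Approximation in $L^2$ proves the first bound in (4).

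**The endpoint.** By splitting $r=r^+-r^-$ and using the monotonicity of $\omega$, we may assume $r\ge0$ and $\delta:=\|r\|_1>0$. Put $\kappa_i=2^i\delta$, and let $I$ be the least integer $i\ge0$ with $\kappa_i\delta\ge\|r\|_2^2$. Then

$$
(I+1)\delta\le C\omega(\delta,\|r\|_2).
$$

Write $u^i,\mu^i,\Omega_i$ for the objects at level $\kappa_i$, $0\le i\le I$. Set $u^{I+1}=0$ and $z^i=u^i-u^{i+1}\ge0$. Then $z^i=\mathcal Gf^i$, where $f^i=\mu^{i+1}-\mu^i$ for $i<I$ and $f^I=r-\mu^I$. By (A16),

$$
r=\mu^0+\sum_{i\le I}f^i,\qquad\|\mu^0\|_2\le\delta,\qquad\|f^i\|_2^2\le C\kappa_i\delta .
$$

In particular, $\|\mathcal H\mu^0\|_1\le C\delta$.

Fix $(k,x)$, and put $m_i=Q_kz^i_{k+1}/h$ and $D_i=\mathsf D_1z^i_{k+1}+\mathsf D_2z^i_{k+1}$. Let $j$ be the first index with $(k,x)\notin\Omega_j$, and let $j=I+1$ if there is none.

For $i<j$ we have $\mu^i=\kappa_i$, so $|\mathcal Hf^i|\le C\mu^iD_i/\kappa_i$.

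For $j\le i\le I$ we have $m_i\le\mu^i$ by (A15). When $m_i>0$,

$$
2+\frac{D_i}{m_i}\le4^{i-j}\Big(2+\frac{2^{j-i}\kappa_j}{m_i}\Big)\Big(1+\frac{D_i}{\kappa_i}\Big).
$$

Lemma A3 and $\log(1+y)\le y$ therefore give, also when $m_i=0$,

$$
|\mathcal Hf^i|\le C\big((i-j+1)m_i+2^{j-i}\kappa_j+\mu^iD_i/\kappa_i\big).
$$

By (A15),

$$
\sum_{i=j}^I(i-j+1)m_i=\sum_{l=j}^IQ_ku^l_{k+1}/h\le\sum_{l\le I}\mu^l .
$$

Also, $\kappa_j=\delta$ if $j=0$, and $\kappa_j=2\mu^{j-1}$ otherwise. We obtain the pointwise bound

$$
\sum_{i\le I}|\mathcal Hf^i|\le C\Big(\delta+\sum_{i\le I}\mu^i+\sum_{i\le I}\mu^iD_i/\kappa_i\Big).
$$

By (A9) and (A16), $\|\mu^i\|_1\le\delta$ and $\|\mu^iD_i\|_1\le C\|\mu^i\|_2\|f^i\|_2\le C\kappa_i\delta$. Integration gives $\|\mathcal Hr\|_1\le C(I+1)\delta$. □

### Appendix A.4. Proof of Theorem 2

Since $v^h-w=\mathcal Gr[w]$, formula (2) gives

$$
|\mathfrak g_h[w]-\mathfrak g_h[v^h]|\le\int(|\dot b|+|\dot a|)\,|\mathcal Hr[w]|\,\mathrm d\nu_h .
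$$

Thus (5) and (6) follow from Hölder's inequality and Theorem 1. It remains to prove that $J'(\phi)$ exists and to estimate $E_h$.

For a direction $\vartheta=(\vartheta^b,\vartheta^a,\vartheta^q)$ with $\vartheta^a$ symmetric, let $G_h(\vartheta)$ be the right side of (2) with $w=v^h$ and $\vartheta$ in place of $\dot c$. This functional is linear, and (A8) gives

$$
|G_h(\vartheta)|\le C\|\vartheta\|_2 .\tag{A17}
$$

**Step 1: A bounded holomorphic extension.** Suppose that $|\vartheta|\le1$ and that $\vartheta$ satisfies (1) with constant one. For small real $z$, let $\mathcal J_h(z)$ and $\mathcal J(z)$ be the Euler and continuous-time objectives for the data $c+z\vartheta$. We show that $\mathcal J_h-\mathcal J_h(0)$ extends holomorphically to a disc $|z|<z_0$ and is bounded there by $C$. The radius $z_0$ depends only on $(\lambda,K,T)$.

At each $(t_k,x)$, put

$$
P(y)=\sqrt h\,S^{-1}\vartheta^b\cdot y+\tfrac12y^\top S^{-1}\vartheta^aS^{-1}y .
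$$

Let $\mathcal W$ be the linear map sending each monomial $y^\alpha$ to the Hermite polynomial $H_\alpha$. For a standard complex Gaussian vector $\zeta$, both families $(\zeta^\alpha)$ and $(H_\alpha)$ are orthogonal with squared norms $\alpha!$. Hence $\mathbb E|P(\zeta)|^2\le C$, and hypercontractivity gives

$$
\|\mathcal W(P^j)\|_{L^2(\gamma)}=\big(\mathbb E|P(\zeta)|^{2j}\big)^{1/2}\le(Cj)^j .
$$

Consequently, for $|z|<z_0$ with $z_0$ small, the series $\Lambda_k^z=\sum_{j\ge0}z^j\mathcal W(P^j)/j!$ converges in $L^2(\gamma)$, uniformly in $x$. It satisfies

$$
\Pi_0\Lambda^z_k=1,\qquad\|\Pi_1\Lambda^z_k\|_{L^2(\gamma)}\le C|z|\sqrt h,\qquad\|\Pi_{\ge2}\Lambda^z_k\|_{L^2(\gamma)}\le C|z| .
$$

The operator $Q_k^zf=\mathbb E[\Lambda_k^zf(F_k)]$ therefore obeys

$$
|Q_k^zf-Q_kf|\le Ch|z|\,(\mathsf D_1f+\mathsf D_2f).\tag{A18}
$$

For real $z$, we have $\mathbb E[\Lambda_k^z\exp(y\cdot\varepsilon)]=\exp(|y|^2/2+zP(y))$. By uniqueness of Laplace transforms, $Q_k^z$ is then the Euler kernel of $c+z\vartheta$.

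Set $\varrho_k^z=\mathbb E[\prod_{i<k}\Lambda_i^z(\hat X_i,\varepsilon_i)\mid\hat X_k]$. Successive conditioning shows that this is a holomorphic $L^2$-valued function of $z$. For $e=\mathcal Gr$, telescoping $\mathbb E[\varrho_k^ze_k]$ gives

$$
\int(\varrho^z-1)\,r\,\mathrm d\nu_h=\sum_{k<n}\mathbb E\big[\varrho_k^z\,(Q_k^z-Q_k)e_{k+1}\big].
$$

By (A18), (A9), and duality, $\|\varrho^z-1\|_2\le C|z|\,\|\varrho^z\|_2$. After decreasing $z_0$, we obtain $\|\varrho^z\|_2\le2\sqrt T$.

Telescoping with $v^h$ gives, for real $z$,

$$
\mathcal J_h(z)-\mathcal J_h(0)=\sum_{k<n}\mathbb E\big[\varrho_k^z\big((Q_k^z-Q_k)v^h_{k+1}+hz\vartheta^q\big)\big].
$$

The right side is holomorphic, and it is bounded by $C$ in view of (A8) and (A18). Its derivative at zero is $G_h(\vartheta)$.

**Step 2: From values to derivatives.** For real $|z|<z_0$, the diffusion with data $c+z\vartheta$ has second moment at most $Cd_*$. Its increments over time $h$ have second moment at most $Cd_*h$. Couple it synchronously with its Euler scheme. By (1), the Itô isometry, and Gronwall's lemma, their mean-square distance is at most $Cd_*h$. Therefore

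$$
|\mathcal J_h(z)-\mathcal J(z)|\le C\sqrt{d_*h}.
$$

By Vitali's theorem, $\mathcal J-\mathcal J(0)$ also has a holomorphic extension bounded by $C$. Consider

$$
f=\mathcal J_h-\mathcal J_h(0)-\mathcal J+\mathcal J(0).
$$

Its Taylor polynomial of degree $L$ differs from $f$ by at most $C2^{-L}$ on $[-z_0/2,z_0/2]$. Bernstein's inequality states that $|P'(0)|\le(L/\eta)\max_{[-\eta,\eta]}|P|$ for polynomials $P$ of degree at most $L$. Hence $|f'(0)|\le CL(\sqrt{d_*h}+2^{-L})$. Taking $L=\lceil\log_2(2+(d_*h)^{-1/2})\rceil$ gives

$$
|G_h(\vartheta)-\mathcal J'(0)|\le C\sqrt{d_*h}\,\log\big(2+1/(d_*h)\big).\tag{A19}
$$

By scaling, (A19) holds with an extra factor $M$ when the bound and the constant in (1) for $\vartheta$ equal $M$.

**Step 3: Existence of the PG, and (i) and (ii).** Given $\eta>0$, choose a smooth compactly supported direction $\vartheta$ with $\|\dot c-\vartheta\|_{L^2(\nu)}\le\eta$. Uniform ellipticity makes $\nu$ absolutely continuous, by Krylov's estimate [15, Chapter 2]. Thus $\nu(O^c)=0$.

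The Euler pilot converges to $X$ in mean square and has bounded fourth moments. Since $\dot c$ is continuous on $O$ and grows at most linearly, $\|\dot c-\vartheta\|_2\to\|\dot c-\vartheta\|_{L^2(\nu)}$. By (A17) and (A19),

$$
\limsup_{h\to0}|\mathfrak g_h[v^h]-\mathcal J'(0)|\le C\eta .
$$

Synchronous coupling and Gronwall's lemma also give

$$
|J(\phi+z)-\mathcal J(z)|^2\le C\,\mathbb E\int_0^T|c^{\phi+z}-c-z\vartheta|^2(t,X_t^{\phi+z})\,\mathrm dt .
$$

As $z\to0$, $X^{\phi+z}$ converges to $X$ in mean square, with bounded fourth moments. By Assumption 2, the expectation divided by $z^2$ tends to $\|\dot c-\vartheta\|^2_{L^2(\nu)}$. Since $\mathcal J(0)=J(\phi)$,

$$
\limsup_{z\to0}\Big|\frac{J(\phi+z)-J(\phi)}z-\mathcal J'(0)\Big|\le C\eta .
$$

As $\eta$ is arbitrary, the difference quotients and $\mathfrak g_h[v^h]$ converge to the same limit. This proves the existence of $J'(\phi)$ and (i).

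Under the hypothesis of (ii), we may take $\vartheta=\dot c$ and $\eta=0$. Then $J'(\phi)=\mathcal J'(0)$, and (A19) proves (ii).

**Step 4: Smooth data.** This is the classical weak-error argument of Talay and Tubaro [12], applied with a parameter. Under the hypothesis of (iii), differentiation of the stochastic flow shows that the value function $v^\psi$ is smooth, with polynomially growing derivatives in $(\psi,t,x)$ [15, Chapter 2].

Apply Itô's formula twice over one Euler step and use $\mathcal L^\psi v^\psi+q^\psi=0$. This gives $r_k^\psi[v^\psi](x)=h\Theta_k(\psi,x)$, where $\Theta_k$ and its first derivatives grow polynomially, uniformly in $k$ and $h$. If $\hat X^\psi$ and $J_h(\psi)$ are the Euler chain and objective of $\pi^\psi$, telescoping gives

$$
J_h(\psi)-J(\psi)=h^2\sum_{k<n}\mathbb E\,\Theta_k(\psi,\hat X_k^\psi),\qquad J_h(\psi)-J_h(\phi)=h\sum_{k<n}\mathbb E\,r_k^\psi[v^h](\hat X_k^\psi).
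$$

All moments of $\hat X_k^\psi$ and $\partial_\psi\hat X_k^\psi$ are bounded uniformly in $h$. Differentiating the first identity therefore gives $J_h'(\phi)-J'(\phi)=O(h)$. Since $r^\phi[v^h]\equiv0$, differentiating the second gives $J_h'(\phi)=\mathfrak g_h[v^h]$. This proves (iii). □

### Appendix A.5. Proof of Theorem 3

By (8), $\mathfrak g_h^\circ[w]=\int\mathcal K[w]\,\mathrm d\nu+O(h)$. The function $e=w-v$ satisfies $\mathcal Le=R$ and $e(T,\cdot)=0$. By Hölder's inequality, it suffices to prove (4) under $\nu$, with $(\nabla e,\nabla^2e)$ in place of $\mathcal Hr$ and $\mathcal Le$ in place of $r$.

First let $e\in C^{1,2}$ have compact support in $[0,T)\times\mathbb R^d$. Put $e_k=e(t_k,\cdot)$ and $r_k=(e_k-Q_ke_{k+1})/h$. By Itô's formula, $r\to-\mathcal Le$ locally uniformly, with a uniform linear-growth bound. Also, $\mathcal Hr\to(\nabla e,\nabla^2e)$ boundedly and locally uniformly. Since $\nu_h\to\nu$ weakly with bounded moments, (4) passes to the limit.

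Now let $e=w-v$. The local martingale $e(t,X_t)-\int_0^tR(s,X_s)\,\mathrm ds$ has a square-integrable supremum. Hence $\nabla e\in L^2(\nu)$ and

$$
\mathbb E\,e(t,X_t)^2\le(T-t)\,\mathbb E\int_t^TR(s,X_s)^2\,\mathrm ds .\tag{A20}
$$

Take a smooth cutoff $\eta_\delta(t)\in[0,1]$ equal to one before $T-2\delta$ and zero after $T-\delta$, with $|\eta_\delta'|\le2/\delta$. Take $\chi_M(x)=\chi(x/M)$, where $\chi\in C_c^\infty$ equals one on the unit ball. Then

$$
\mathcal L(\eta_\delta\chi_Me)=\eta_\delta\chi_MR+\eta_\delta'\chi_Me+\eta_\delta\big(\nabla\chi_M^\top a\nabla e+e\,\mathcal L\chi_M\big).
$$

The functions $\nabla\chi_M$ and $\mathcal L\chi_M$ are bounded uniformly in $M\ge1$ and vanish for $|x|<M$. The last term therefore tends to zero in $L^2(\nu)$ as $M\to\infty$. By (A20), the middle term does so as $\delta\to0$. Thus $\mathcal L(\eta_\delta\chi_Me)\to R$ in $L^2(\nu)$, and Fatou's lemma completes the proof. □

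### Appendix A.6. Proof of Proposition 1

Let $\zeta\sim N(0,1)$ have density $\varphi$, and put $\pi_R=\mathbb P(|\zeta|>R)$. For $R\ge1$,

$$
\tfrac12\mathbb E\big[(\zeta^2-1)\mathbf 1_{|\zeta|>R}\big]=R\varphi(R)\ge\tfrac12R^2\pi_R,\qquad\log(1/\pi_R)\asymp R^2 .\tag{A21}
$$

(a) Under $\pi^\psi$, the Euler state $\hat X^\psi_k$ has law $N(0,(s+\psi)t_k)$. For a bounded Critic,

$$
\sum_{k<n}h\,\mathbb E\,r_k^\psi[w](\hat X_k^\psi)=-w_0(0)
$$

for all $\psi$ near zero. Differentiating this identity, with $\zeta_k=\hat X_k/\sqrt{st_k}$, gives

$$
\mathfrak g_h[w]=-\frac1{2s}\sum_{k=1}^{n-1}h\,\mathbb E\big[(\zeta_k^2-1)\,r_k[w](\hat X_k)\big].
$$

Choose $w=-\mathcal Gr$, where $r_0=0$ and $r_k(x)=\mathbf 1\{|x|>R\sqrt{st_k}\}$ for $k\ge1$. Then $r[w]=r$ and $\ell_p(w)^p=(T-h)\pi_R$. By (A21),

$$
|\mathfrak g_h[w]|\ge\frac{R^2}{2s}\,\ell_1(w),
$$

while $\log(2+\ell_2/\ell_1)$ is at most $R^2$ times a constant depending only on $T$. Finally, $\ell_2/\ell_1\to\infty$ as $R\to\infty$.

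(b) Choose $R$ with $\pi_R=h$; then $R\ge1$. Let $w_1(x)=\mathbf 1\{|x|>R\sqrt h\}$, and let $w_k=0$ for $k\ne1$. Then $\ell_1(w)=2h$ and $\|w\|_2=h$, so $\sqrt{\Psi(w)}=\sqrt5\,h$. By (2) and (A21), $\mathfrak g_h[w]=R\varphi(R)\ge hR^2/2$, and $R^2\asymp\log(1/h)$. □
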